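\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf Honest and rate-optimal inference on the cure rate once follow-up passes the median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a study ends before all susceptible subjects have had their event, the cure rate can only be reached by extrapolation. Existing corrections from extreme value theory remain biased at a fixed length of follow-up. We impose a sign condition on the extreme value expansion: the local tail index is a completely monotone function of the cumulative hazard. This non-parametric model involves no constants and contains the Weibull, log-normal, log-logistic, Gompertz and generalized Pareto laws. We construct a confidence interval that is valid for every sample size and censoring distribution. Except for tails as short as the uniform one, it shrinks to the true cure rate once follow-up passes the median of the susceptibles, and this threshold cannot be lowered. We also find the exact exponents of the best possible rates, which the interval attains without tuning. If $\Lambda$ is the cumulative hazard of the susceptibles at the end of follow-up, the rate at a generalized Pareto law with index $\gamma>-1$, $\gamma\ne0$, is $n^{-\theta+o(1)}$ with $\theta=\pi^{-1}\arcsin\tanh(|\gamma|\Lambda/4)$. At a Weibull law it is $\exp\{-(2+o(1))(\Lambda\log n/\pi)^{1/2}\}$, and this is the worst case among the laws of the model with unbounded support.
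\end{abstract}

\noindent{\large Key Words:} Complete monotonicity; confidence interval; cure rate; extreme value theory; right censoring.

\section{Introduction}

In many time-to-event studies a part of the population is not susceptible to the event, and the size of this part, the {\it cure rate}, is the quantity of main interest. If the censoring times reach the end of the support of the susceptible survival times, the plateau of the Kaplan--Meier estimator is consistent for it (Maller and Zhou, 1992). Often they do not. Follow-up is then called insufficient, and the plateau counts as cured all those whose event is yet to come.

The classical remedy, which goes back to Boag (1949), is to fit a parametric law to the susceptibles. Its risks are well known (Farewell, 1986). Escobar-Bach and Van Keilegom (2019) opened a second route by extrapolating the Kaplan--Meier curve with extreme value theory. Their estimator is asymptotically normal, but in general its centre approaches the true value only when the follow-up time tends to the end of the support. For a study of given length, three questions remain. Is there a useful confidence interval for the cure rate that does not rest on a parametric family? How long must follow-up be for it to shrink? How fast can it shrink?

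A domain of attraction condition alone cannot answer them, since a curve observed on a bounded interval can be continued by a Pareto tail of any available mass. We use a qualitative assumption instead. Extreme value theory expands the local tail index into its limit and terms of higher order. We let these terms have arbitrary exponents and sizes, and only require them to be non-negative. Many standard lifetime laws, from all three domains of attraction, have this property. In this model we answer the three questions. There is an interval with guaranteed coverage at every sample size. It shrinks when follow-up passes the median of the susceptibles, whereas before the median no valid interval can shrink at a Weibull or log-logistic law. Its upper end, for the proportion of susceptibles, yields an estimator that is consistent even before the median. Finally, we obtain upper and lower bounds on the rate whose exponents coincide and are explicit functions of the follow-up time.

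The extreme value approach has been extended to the Gumbel domain by Escobar-Bach et al.\ (2022), to covariates by Escobar-Bach and Van Keilegom (2023), and to estimators based on all top order statistics by Beirlant et al.\ (2025). None of these estimators is consistent in general at a fixed insufficient follow-up. Tests for sufficient follow-up are studied in Yuen and Musta (2024), among others. Several of our tools come from elsewhere. Intersecting a confidence band with a shape constraint is the method of Donoho (1988) and Hengartner and Stark (1995). Moment inequalities were used to bound an unseen mass by Mao and Lindsay (2007), and complex analysis to obtain rates for such problems by Polyanskiy and Wu (2019). The closest analytic result is due to Brown and Grabovsky (2024): a completely monotone function known to precision $\varepsilon$ on $[0,1]$ is determined at $x>1$ with the worst-case exponent $(2/\pi)\arcsin(1/x)$. The same harmonic measure appears below. Here, however, the unknown is the change of variable that makes the observed function completely monotone.

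Section \ref{s2} introduces the model and the interval, and Section \ref{s3} states the results. Section \ref{s4} works them out for the usual families. The proofs are in Section \ref{s5}.

\section{The estimation method}\label{s2}

Let $T\in(0,\infty]$ be the survival time and $p=\PP(T<\infty)\in(0,1]$, so that the cure rate is $1-p$. We write $F(t)=\PP(T\le t)=pF_0(t)$, where $F_0$ is the distribution of the susceptibles. The censoring time $C$ is finite and independent of $T$, and its distribution is arbitrary and unknown. The right end points of $F_0$ and of the law of $C$ are $\tau_0$ and $\tau_c$. We observe $n$ independent copies $(Y_i,\delta_i)$ of $Y=\min(T,C)$ and $\delta=\ind_{\{T\le C\}}$.

\subsection{Extrapolation of the Kaplan--Meier plateau}

The law of the data depends on $F$ only through its restriction to $[0,\tau_c]$, and the plateau estimates $F(\tau_c)$. For $y\in(0,1)$, the estimator of Escobar-Bach and Van Keilegom (2019) converges to
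\[
p_y(\tau_c)=F(\tau_c)+\frac{\{F(\tau_c)-F(y\tau_c)\}^2}{2F(y\tau_c)-F(y^2\tau_c)-F(\tau_c)}.
\]
If $\log\{1-F_0(e^x)\}$ is concave in $x$, then $\{p-F(y\tau_c)\}^2\ge\{p-F(y^2\tau_c)\}\{p-F(\tau_c)\}$. When the above denominator is positive, this says that $p\le p_y(\tau_c)$. So one sign condition turns the approximation into an inequality that holds at every follow-up time. We shall use a whole sequence of such conditions.

\subsection{A sign condition on the extreme value expansion}

Put
\[
V(\la)=\log F_0^{-1}(1-e^{-\la}),\qquad m(\la)=V'(\la),\qquad\la>0.
\]
Thus $m(\la)$ is the local tail index $\{1-F_0(t)\}/\{tF_0'(t)\}$ at the time $t$ where the cumulative hazard of $F_0$ equals $\la$. The von Mises condition for the Fr\'echet domain is $m(\la)\to\gamma>0$, and the usual second order models add a term proportional to $e^{-r\la}$, where $-r$ is the second order parameter (de Haan and Ferreira, 2006). Our model $\mathcal M$ consists of all $F_0$ for which
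\begin{equation}\label{model}
m(\la)=\int_{[0,\infty)}e^{-r\la}\,\nu(dr)<\infty,\qquad\la>0,
\end{equation}
for some non-zero positive measure $\nu$. By Bernstein's theorem, this means that $m$ is completely monotone: $(-1)^km^{(k)}\ge0$ for all $k$. The case $k=1$ is the concavity used above. That concavity is strict unless $F_0$ is Pareto, so $p_y(\tau_c)$ misses $p$ at every other law of the model.

We write $r_0$ for the smallest point of the support of $\nu$. If $\tau_0=\infty$, then $V$ is unbounded and $r_0=0$. We do not assume that $F_0$ is in a domain of attraction. If it is, with index $\gamma$, then $r_0=\max(-\gamma,0)$, because $V(\infty)-V(\la)=e^{\gamma\la+o(\la)}$ when $\tau_0<\infty$. Our results require $r_0<1$. Some such restriction is necessary: the uniform law on $[0,\tau_0]$ has $r_0=1$, and insufficient follow-up then reveals only $p/\tau_0$.

\subsection{Confidence interval and estimator under insufficient follow-up}

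Let $N_n(t)=\sum_i\delta_i\ind_{\{Y_i\le t\}}$ and $R_n(t)=\sum_i\ind_{\{Y_i\ge t\}}$, and let $\widehat A_n(t)=\int_0^tdN_n/R_n$ be the Nelson--Aalen estimator. For $\alpha\in(0,1)$, let $\mathcal B_n$ be the set of sub-distribution functions $\wt F$ such that
\[
\big|\widehat A_n(t)+\log\{1-\wt F(t)\}\big|\le\frac{2\sqrt{n/\alpha}}{R_n(t)}\qquad\text{for all }t\le\max_iY_i.
\]
Our confidence set for $p$ is
\[
\mathcal C_n=\{q\in(0,1]:\ q\wt F_0\in\mathcal B_n\text{ for some }\wt F_0\in\mathcal M\},
\]
and our interval is its convex hull. Our estimator is $\widehat p_*=\sup\mathcal C_n$, computed with $\alpha=1/\log n$ and set to $1$ if $\mathcal C_n$ is empty. No threshold, extreme value index or end point has to be supplied.

For a given $q$, the band puts upper and lower bounds on finitely many values of the function $\wt V$ associated with $\wt F_0$. These values are linear in $(\wt V(1),\wt\nu)$, so deciding whether $q\in\mathcal C_n$ is a linear feasibility problem. The band was chosen for its simplicity. The proofs apply to any valid band of width $n^{-1/2+o(1)}$ on compact subsets of $[0,\tau_c)$.

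\section{Large sample properties}\label{s3}

From now on $F_0\in\mathcal M$. The value of $p$ and the distributions, and hence $\tau_c$, do not depend on $n$. We assume that $0<F_0(\tau_c)<1$ and measure the length of follow-up by
\[
\Lambda=-\log\{1-F_0(\tau_c)\}.
\]
An interval is called {\it honest} if it covers $p$ with probability at least $1-\alpha$ for every $(p,F_0)\in(0,1]\times\mathcal M$. Our lower bounds apply even to intervals that know the censoring distribution.

\begin{theorem}\label{t1}
(i) For every $n$, $\PP(p\in\mathcal C_n)\ge1-\alpha$.

(ii) If $r_0<1$ and $F_0(\tau_c)>1/2$, then $p$ is identified in $(0,1]\times\mathcal M$, and $\sup_{q\in\mathcal C_n}|q-p|\to0$ in probability (with $\sup\emptyset=0$).

(iii) If $F_0$ is Weibull or log-logistic and $F_0(\tau_c)\le1/2$, then for every $n$ every honest interval has length at least $p/2$ with probability at least $1-2\alpha$.
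\end{theorem}

We say that a rate $d_n\to0$ is {\it attained} if $\PP(|\widehat p_*-p|\le d_n)\to1$ and, in case $F_0(\tau_c)>1/2$, also
\[
\PP\big(\mathcal C_n\subset[p-d_n,p+d_n]\big)\to1.
\]
We say that it is {\it unattainable} if there are $F_{0,n}\in\mathcal M$ such that the total variation distance between the laws of the sample under $(p,F_0)$ and $(p-d_n,F_{0,n})$ tends to zero. In that case every honest interval has length at least $d_n$ with probability at least $1-2\alpha-o(1)$, at the fixed law $(p,F_0)$ itself. Also, no estimator has error below $d_n/2$ with probability tending to one under both laws.

The first rate holds in particular for every law of the model with unbounded support. It is faster than any power of $1/\log n$.

\begin{theorem}\label{t2}
Assume that $r_0<1/2$. The rate
\[
\exp\Big\{-x\sqrt{(1-r_0)\Lambda\log n/\pi}\Big\}
\]
is attained for every $0<x<2$. If $F_0$ is Weibull, it is unattainable for every $x>2$.
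\end{theorem}

For the standard heavy-tailed laws, the exponents in (\ref{model}) are the multiples of a single number. The same procedure, which does not know this, then converges at a polynomial rate.

\begin{theorem}\label{t3}
Assume that $r_0<1$ and that $\nu$ is carried by $\{0,c,2c,\ldots\}$ for some $c>0$. Let
\[
\theta=\frac1\pi\arcsin\tanh\frac{c\Lambda}4=\frac12-\frac2\pi\arctan\big[\{1-F_0(\tau_c)\}^{c/4}\big].
\]
The rate $n^{-x}$ is attained for every $0<x<\theta$. If moreover
\begin{equation}\label{reg}
0<\inf_{k\ge1}\nu\{kc\}\le\sup_{k\ge1}\nu\{kc\}<\infty\quad\text{and}\quad\la m(\la)\text{ is analytic at }\la=0,
\end{equation}
then it is unattainable for every $x>\theta$.
\end{theorem}

Both proofs measure how far the local tail index is from being completely monotone when it is computed with a wrong value of $p$.

\section{Examples}\label{s4}

The model is invariant under $T\mapsto aT^b$ with $a,b>0$. With $s=e^{-\la}$, direct calculation gives the following members.

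\begin{center}
\begin{tabular}{llll}
\hline
Law & $1-F_0(t)$ & $m(\la)$ & Support of $\nu$\\
\hline
Pareto & $t^{-1/\gamma}$ & $\gamma$ & $\{0\}$\\
Weibull & $\exp(-t^k)$ & $1/(k\la)$ & $[0,\infty)$\\
Burr & $(1+t^k)^{-1/c}$ & $(c/k)/(1-s^c)$ & $\{0,c,2c,\ldots\}$\\
Beta$(1,1/c)$ & $(1-t)^{1/c}$ & $cs^c/(1-s^c)$ & $\{c,2c,\ldots\}$\\
Half-Cauchy & $(2/\pi)\arctan(1/t)$ & $\pi s/\sin(\pi s)$ & $\{0,2,4,\ldots\}$\\
Fr\'echet & $1-\exp(-t^{-1/\gamma})$ & $\gamma\int_0^1(1-s)^{-v}dv$ & $\{0,1,2,\ldots\}$\\
\hline
\end{tabular}
\end{center}

The model also contains every law whose reciprocal hazard rate $\rho(t)$ is completely monotone. Indeed, $m=\rho(t)/t$ and $d/d\la=\rho(t)\,d/dt$, and the map $g\mapsto-\rho g'$ preserves complete monotonicity. This covers the Gompertz law, and the gamma law with shape $k\ge1$, for which $\rho(t)=\int_0^\infty(1+v/t)^{k-1}e^{-v}dv$. The same argument in the variable $x=\log t$, with the Mills ratio $\int_0^\infty e^{-xv-v^2/2}dv$, covers the log-normal law. For these three families we prove the upper bound of Theorem \ref{t2}, but not its sharpness.

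The Burr family includes the log-logistic law, with $c=1$. Up to scale, the generalized Pareto law with $\gamma\ne0$ is a Burr or Beta law with $c=|\gamma|$. The Burr, Beta$(1,1/c)$ and half-Cauchy laws satisfy (\ref{reg}); for the last one the masses of $\nu$ lie in $[1,2]$. Hence $\theta$ is the exact exponent for them, provided that $c<1$ in the Beta case. Some values are as follows.

\begin{center}
\begin{tabular}{lcccc}
\hline
$F_0(\tau_c)$ & 0.60 & 0.80 & 0.95 & 0.99\\
\hline
Generalized Pareto, $\gamma=\pm0.5$ & 0.04 & 0.06 & 0.12 & 0.17\\
Generalized Pareto, $\gamma=1$, and log-logistic & 0.07 & 0.12 & 0.22 & 0.31\\
Generalized Pareto, $\gamma=1.5$ & 0.11 & 0.18 & 0.30 & 0.39\\
Half-Cauchy & 0.14 & 0.23 & 0.36 & 0.44\\
\hline
\end{tabular}
\end{center}

Longer follow-up thus improves the exponent itself. The exponent stays below $1/2$, so the root-$n$ precision of a parametric fit of these families cannot be kept by an interval that is honest over $\mathcal M$. These statements are asymptotic, and we have not studied the length of the interval in small samples. Like every extrapolation, ours rests on an assumption about the unobserved tail. In particular, (\ref{model}) excludes a separate late wave of events.

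\section{Proofs}\label{s5}

In this section $C$ denotes constants, which may depend on the true law and on the parameters declared fixed, and $\kappa>0$ is a small fixed number. Let $\mathcal V$ be the convex cone of functions on $(0,\infty)$ with a completely monotone derivative. Each non-constant element of $\mathcal V$ defines a law in $\mathcal M$. For $0<u<p$, put
\begin{equation}\label{Q}
Q(u)=\log F^{-1}(u),\qquad\text{so that}\qquad Q'(u)=\frac1p\int(1-u/p)^{r-1}\nu(dr).
\end{equation}
Quantities belonging to a competitor $(q,\wt F_0)$ carry a tilde.

\subsection{Coverage and the median}

\begin{lemma}\label{band}
We have $\PP(F\in\mathcal B_n)\ge1-\alpha$. Let $\tau<\tau_c$, and let $\alpha$ be fixed or equal to $1/\log n$. With probability tending to one, all members of $\mathcal B_n$ are within $n^{-1/2}\log n$ of $F$ on $[0,\tau]$.
\end{lemma}

\noindent{\bf Proof.} Let $A_F=-\log(1-F)$. The counting process martingale $M_n=N_n-\int_0^\cdot R_n\,dA_F$ satisfies $\mathbb EM_n(\infty)^2=\mathbb EN_n(\infty)\le n$. By Doob's inequality, $\sup|M_n|\le\sqrt{n/\alpha}$ with probability at least $1-\alpha$. Since $1/R_n$ is non-decreasing, integration by parts gives
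\[
|\widehat A_n(t)-A_F(t)|=\Big|\int_0^t\frac{dM_n}{R_n}\Big|\le\frac{2\sup|M_n|}{R_n(t)},\qquad t\le\max_iY_i.
\]
Both claims follow, because $R_n(\tau)/n\to\PP(Y\ge\tau)>0$. \hfill$\Box$

\begin{lemma}\label{limit}
Assume that $r_0<1$ and $F(\tau)>0$. Let $(q_k,\wt F_{0,k})\in(0,1]\times\mathcal M$ be such that $q_k\to q$ and $q_k\wt F_{0,k}\to F$ uniformly on $[0,\tau]$. Then $q=p$ or $F(\tau)\le q\le p/2$.
\end{lemma}

\noindent{\bf Proof.} Clearly $q\ge F(\tau)$. Quantiles converge, so $\wt V_k(\la)\to Q(q(1-e^{-\la}))$ for all small $\la>0$. By concavity, $\wt m_k(\la)$ is bounded in $k$ for each $\la>0$, and so the $\wt m_k$ are locally bounded on $\Re\la>0$. By Montel's theorem, a subsequence of $\wt V_k$ converges to some $\wt V\in\mathcal V$. The function $\wt Q$ of the pair $(q,\wt V)$ equals $Q$ near $0$, and hence on $(0,\min(p,q))$ by analyticity. As $r_0<1$, (\ref{Q}) shows that $Q'(u)\to\infty$ when $u\uparrow p$. Therefore $q\le p$.

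Suppose that $q<p$. Then $Q$ is analytic at $q$, so that
\begin{equation}\label{trunc}
\wt m(\la)=qs\,Q'(q-qs),\qquad s=e^{-\la},
\end{equation}
is a convergent power series in $s$ near $0$. By uniqueness of Laplace transforms, $\wt\nu$ is carried by the positive integers and its masses are the coefficients of this series. Since $\wt m$ is finite on $(0,\infty)$, the series converges for $|s|<1$. Thus $Q'$ is analytic in the disc $|u-q|<q$. This disc cannot contain $p$, so $2q\le p$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} Part (i) follows from Lemma \ref{band}. For (ii), apply both lemmas with some $\tau<\tau_c$ such that $F(\tau)>p/2$.

For (iii), we claim that there is a probability measure $\varpi$ on $[p,\infty)$ such that
\[
kQ'(u)=\frac1u+\int\frac{\varpi(dv)}{v-u},
\]
where $k$ is the shape parameter. For the log-logistic law, $\varpi$ is the point mass at $p$. For the Weibull law, use the classical formula
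\[
\frac1{\log x}=\frac1{x-1}+\int_0^\infty\frac{dy}{(x+y)(\pi^2+\log^2y)}
\]
at $x=(1-u/p)^{-1}$. It shows that $\varpi$ is the image of the probability density $\{y(\pi^2+\log^2y)\}^{-1}$ under $y\mapsto p(1+1/y)$. Now take $q=p/2$. The coefficient of $(qs)^j$ in $kQ'(q-qs)$ is
\[
q^{-j-1}+(-1)^j\int(v-q)^{-j-1}\varpi(dv)\ge0,
\]
and the series converges for $|s|<1$. By (\ref{trunc}), $\wt F_0=\min(2F_0,1)$ belongs to $\mathcal M$. The pairs $(p,F_0)$ and $(p/2,\wt F_0)$ give the same law to the data, so an honest interval contains both $p$ and $p/2$ with probability at least $1-2\alpha$. \hfill$\Box$

\subsection{Preliminaries for the rates}

For $q$ near $p$ put $\eta=1-p/q$. Someone who knows $F$ but takes $q$ for $p$ obtains, in place of $V$,
\[
V_\eta(\la)=Q(q(1-e^{-\la}))=V(\la_\eta),\qquad\la_\eta=\la+\log(1-\eta)-\log(1-\eta e^\la).
\]
With $\nu_\eta(dr)=(1-\eta)^{-r}\nu(dr)$, its derivative is
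\begin{equation}\label{meta}
m_\eta(\la)=\int e^{-r\la}(1-\eta e^\la)^{r-1}\nu_\eta(dr).
\end{equation}
Fix $a>0$ and an integer $K\ge1$. Where $\Re\la\ge a$ and $|\eta e^\la|$ is small enough, $m_\eta$ is analytic and
\begin{equation}\label{exp}
m_\eta(\la)=\sum_{j<K}(-\eta)^j\int\binom{r-1}je^{-(r-j)\la}\nu_\eta(dr)+O\big(|\eta|^Ke^{(K-r_0)\Re\la}\big).
\end{equation}
Indeed, by Cauchy's estimates the Taylor remainder of $(1-y)^{r-1}$ is at most $C|y|^Ke^{ar/4}$ for small $|y|$, and $(1-\eta)^{-r}\le e^{ar/4}$.

If $\la m(\la)$ is analytic at $0$, then $V(\la)$ is a multiple of $\log\la$ plus a function analytic on $[0,\infty)$. Since $\la_\eta/\la$ is analytic, in that case
\begin{equation}\label{joint}
V_\eta(\la)-V(\la)\text{ is analytic in }(\eta,\la)\text{ near }\{0\}\times[0,b],\text{ for every }b>0.
\end{equation}

\begin{lemma}\label{interp}
Fix $0<a<b$. Let $\wt V\in\mathcal V$ and $\varepsilon\le1$, and let $|\eta|$ be small.

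(a) If $|\wt V-V_\eta|\le\varepsilon$ on $[a,b]$, then $|\wt m-m_\eta|\le C\varepsilon^{1-\kappa}$ on any fixed compact subinterval of $(a,b)$.

(b) If $\la m(\la)$ is analytic at $0$ and $|\wt V-V_\eta|\le\varepsilon$ on $(0,b]$, then $\la|\wt m(\la)-m_\eta(\la)|\le C\varepsilon^{1-\kappa}$ on $(0,b]$.
\end{lemma}

\noindent{\bf Proof.} For $a<a'<\la$, concavity and (\ref{model}) give
\[
\wt m(a')\le\frac{\wt V(a')-\wt V(a)}{a'-a},\qquad|\wt m^{(k)}(\la)|\le\frac{k!\,\wt m(a')}{(\la-a')^k}.
\]
So each derivative of $g=\wt V-V_\eta$ is bounded by a constant on the subinterval. Now use the interpolation inequality $\|g'\|\le C(\|g\|+\|g\|^{1-1/k}\|g^{(k)}\|^{1/k})$ for supremum norms, with $k\ge1/\kappa$. In (b), (\ref{joint}) gives $|V_\eta^{(k)}(\la)|\le C\la^{-k}$ for each $k\ge1$. The same argument then applies to $x\mapsto g(\la x)$ on $[1/4,1]$, with the subinterval $[1/2,1]$, uniformly in $\la$. \hfill$\Box$

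\medskip
The next two lemmas each have a case (a), for Theorem \ref{t2}, and a case (b), for Theorem \ref{t3}. For fixed $\ell>0$ we use the principal branches
\[
\text{(a)}\quad\psi(\la)=\arcsin\frac\ell\la,\qquad\qquad\text{(b)}\quad\psi(\la)=\arcsin\frac{\tanh(c\ell/2)}{\tanh(c\la/2)},
\]
for $\Re\la\ge0$. In case (b) we take $|\Im\la|\le\pi/c$, and we also regard $\psi$ as a function of $z=e^{-c\la}$ in the unit disc, through $\tanh(c\la/2)=(1-z)/(1+z)$.

In both cases $\psi$ is analytic off the slit $[0,\ell]$, it commutes with conjugation, and $0\le\Re\psi\le\pi/2$. On the imaginary axis $\Re\psi=0$. The two boundary values $\psi_\pm$ on the slit have real part $\pi/2$ and sum $\pi$. For a large parameter $\mu$, let
\[
E=e^{\mu\psi},\qquad\Phi=e^{-\mu\psi}+e^{\mu\psi-\mu\pi}.
\]
The function $\Phi$ is continuous across the slit, and hence analytic in the open half-plane or disc. It satisfies
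\begin{equation}\label{Phi}
|\Phi|\le2e^{-\mu\Re\psi},\qquad\Phi=e^{-\mu\pi}(E_++E_-)\ \text{ on the slit},
\end{equation}
and $1/|\Phi|\le2e^{\mu\Re\psi}$ wherever $\mu(\pi-2\Re\psi)\ge1$. Since $E$ is bounded, contours may pass through $\la=0$.

In case (a), $\psi$ is analytic on all of $|\la|>\ell$, and $|\psi|\le\ell/R+O(R^{-3})$ on $|\la|=R$. We write $D_R=\{|\la|<R,\ \Re\la>0\}$. In case (b),
\[
\psi=\psi_0+\psi_1z+O(z^2),\qquad\psi_0=\arcsin\tanh(c\ell/2),\qquad\psi_1>0,
\]
and on $-1\le z\le0$ the function $\psi$ is real and increasing, with $\psi\le\psi_0-|z|/C$.

\subsection{A wrong cure rate violates the sign condition}

\begin{lemma}\label{sep}
Fix $a,\ell>0$. For all small $\eta\ne0$ and every completely monotone $\wt m$, the following hold.

(a) If $\xi=1-r_0>1/2$, then
\[
\sup_{[a,a+\ell]}|\wt m-m_\eta|\ge\exp\Big\{-\frac{\pi\xi\log^2|\eta|}{2\ell(2\xi-\kappa)^2}\Big\}.
\]

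(b) If $r_0<1$ and $\nu$ is carried by $\{0,c,2c,\ldots\}$, then
\[
\sup_{[a,2a+2\ell]}|\wt m-m_\eta|\ge C^{-1}|\eta|^{(1+\kappa)\pi/(2\psi_0)}.
\]
\end{lemma}

\noindent{\bf Proof of (a).} For $R>\ell$ and $f$ analytic on $a+\overline{D_R}$, put
\[
\mathcal Lf=\frac1{2\pi i}\oint_{\partial D_R}f(a+\la)E(\la)\,d\la.
\]
Collapsing the contour onto the slit shows that $\mathcal Lf$ does not depend on $R$ and that
\begin{equation}\label{Lnorm}
|\mathcal Lf|\le\ell e^{\mu\pi/2}\sup_{[a,a+\ell]}|f|.
\end{equation}
Write $\mathcal L(e^{-r\,\cdot})=e^{-ra}A(r)$, which is real. The choice $R=\mu$ gives
\begin{equation}\label{Apos}
|A(r)|\le C\mu,\qquad r\ge0.
\end{equation}
For $r=-x\in[-1,0]$, take $R=2\ell$ and replace the diameter by the left semicircle. This changes $A(r)$ by $O(1)$, because $|e^{x\la}E(\la)|\le1$ on both. Since $\arcsin$ has non-negative Taylor coefficients, the coefficient of $\la^{-k}$ in the Laurent series of $E$ is at least $(\mu\ell)^k/k!$. Hence
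\begin{equation}\label{Aneg}
A(-x)\ge\sum_{k\ge1}\frac{(\mu\ell)^kx^{k-1}}{k!\,(k-1)!}-C\ge\sum_{k\ge1}\frac{(\mu\ell x)^k}{k!^2}-C.
\end{equation}
The last sum increases with $x$, and for fixed $x>0$ it equals $\exp\{(2+o(1))\sqrt{\mu\ell x}\}$.

Let $\kappa<2\xi-1$, and define $R$ and $\mu$ by $|\eta|=e^{-(2\xi-\kappa)R}$ and $\mu\ell=\xi R^2$. Then $|\eta|e^R$ is exponentially small in $R$, and we may apply $\mathcal L$ to (\ref{exp}) with $K=2$. The term $j=0$ gives $O(\mu)$ by (\ref{Apos}). The term $j=1$ gives $\eta$ times
\[
\int(1-r)e^{(1-r)a}A(r-1)\,\nu_\eta(dr)\ge e^{(2\xi-o(1))R}.
\]
Here we used (\ref{Apos}) for $r\ge1$, (\ref{Aneg}) for $r<1$, and the fact that $\nu$ charges every neighbourhood of $r_0$. As $|E|\le Ce^{\xi R}$ on $\partial D_R$, the remainder gives at most
\[
CR\,\eta^2e^{(1+\xi)R}e^{\xi R}=CR\,(|\eta|e^R)\,|\eta|e^{2\xi R},
\]
which is negligible compared with the term $j=1$. So $|\mathcal Lm_\eta|\ge e^{\kappa R/2}$ for small $\eta$.

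We may assume that $|\wt m(a)-m_\eta(a)|\le1$. Then $|\mathcal L\wt m|\le C\mu\,\wt m(a)\le CR^2$ by (\ref{Apos}). By (\ref{Lnorm}), the supremum in the lemma is at least $e^{-\mu\pi/2}$, as claimed.

\medskip
\noindent{\bf Proof of (b).} Let $A(r)=(2\pi i)^{-1}\oint z^{r/c}E\,dz$, taken clockwise around the slit $e^{-c\ell}\le z\le1$. As $z^{r/c}=e^{-r\la}$, this is the Laplace transform of a real measure on $[0,\ell]$ with total variation at most $Ce^{\mu\pi/2}$. Expand the contour to the boundary of $\{1/\mu<|z|<1,\ |\arg z|<\pi\}$. The unit circle contributes at most $1$ in modulus. The rest is a Hankel contour, which runs from $-1$ counterclockwise around $0$ and back. It contributes nothing when $r/c$ is a non-negative integer, so
\begin{equation}\label{lat}
|A(kc)|\le1,\qquad k=0,1,2,\ldots
\end{equation}
On the Hankel contour, $|E|\le C\exp(\mu\psi_0-\mu|z|/C)$. Substitute $z=\zeta/\mu$ and use dominated convergence and Hankel's formula for $1/\Gamma$. For each fixed real $r$ we get
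\begin{equation}\label{hankel}
\sup_{r'\ge r}|A(r')|\le Ce^{\mu\psi_0}\mu^{-1-r/c},\qquad\text{and}\qquad A(r)\sim\frac{e^{\mu\psi_0}(\psi_1\mu)^{-1-r/c}}{\Gamma(-r/c)}\ \text{ if }r<0.
\end{equation}
Define
\[
P(r)=e^{-ar}A(r)^2\ \text{ if }\eta<0,\qquad P(r)=(1-e^{-ar})e^{-ar}A(r)^2\ \text{ if }\eta>0.
\]
Then $P$ is the Laplace transform of a real measure $w$ on $[a,2a+2\ell]$ with total variation at most $Ce^{\mu\pi}$. Moreover $P\ge0$ on $[0,\infty)$, and $\eta P(r_0-1)<0$ for large $\mu$. In particular $\int\wt m\,dw=\int P\,d\wt\nu\ge0$.

Choose $\mu$ by $e^{2\mu\psi_0}=|\eta|^{-1-\kappa}$, and fix $K\ge2$ so large that $|\eta|^Ke^{\mu\pi}\le1$. By (\ref{exp}),
\[
\int m_\eta\,dw=\sum_{j<K}(-\eta)^j\int\binom{r-1}jP(r-j)\,\nu_\eta(dr)+O(1).
\]
The term $j=0$ is $O(1)$ by (\ref{lat}), and the terms $j\ge2$ are $O(|\eta|^{1-\kappa}\mu^C)$ by (\ref{hankel}). In the term $j=1$, the atom $r_0$ contributes $\eta(1-r_0)P(r_0-1)\nu_\eta\{r_0\}$. This is negative and of the order $|\eta|^{-\kappa}$ times a fixed power of $\mu$. By (\ref{hankel}), the atoms $r\ge r_0+c$ together contribute only $O(\mu^{-2})$ times as much. Hence $\int m_\eta\,dw\le-1$ for small $\eta$, and the supremum in the lemma is at least $e^{-\mu\pi}/C$. \hfill$\Box$

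\subsection{Matching alternatives}

\begin{lemma}\label{approx}
Fix $\ell>0$. For all small $\eta\ne0$ there is $\wt V\in\mathcal V$ with the following property.

(a) If $F_0$ is Weibull, then $\displaystyle\sup_{(0,\ell]}|\wt V-V_\eta|\le C\exp\Big\{-\frac{\pi\log^2|\eta|}{2\ell(2+\kappa)^2}\Big\}$.

(b) If $\nu$ is carried by $\{0,c,2c,\ldots\}$ and (\ref{reg}) holds, then $\displaystyle\sup_{(0,2\ell]}|\wt V-V_\eta|\le C|\eta|^{\pi/(2\psi_0+5\kappa)}$.
\end{lemma}

Both constructions follow Hermite's interpolation formula. They use the fact that the Cauchy integral of an analytic density along an arc jumps by that density across the arc.

\medskip
\noindent{\bf Proof of (a).} Define $R$ and $\mu$ by $|\eta|=e^{-(2+\kappa)R}$ and $\mu\ell=R^2$. On $|\la|\le R+2$ the function $\la_\eta-\la$ is analytic, is $O(|\eta|e^R)$, and vanishes at $0$. Hence $h=m_\eta-m$, which is a multiple of the derivative of $\log(\la_\eta/\la)$, is analytic and $O(|\eta|e^R)$ on $|\la|\le R+1$. Let $\Gamma$ be the semicircular part of the positively oriented boundary of $D_R$, and put
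\[
J(\la)=\frac1{2\pi i}\int_\Gamma\frac{(1+\zeta)h(\zeta)}{\Phi(\zeta)}\,\frac{d\zeta}{\zeta-\la},\qquad f=h\ind_{D_R}-\frac{\Phi J}{1+\la}.
\]
The jumps cancel, so $f$ extends analytically to $\Re\la>0$, and it is real on the real axis. The density in $J$ is at most $CR|\eta|e^{2R}=CRe^{-\kappa R}$. Therefore
\[
|J(\la)|\le CRe^{-\kappa R}\log\{2+R/\mathrm{dist}(\la,\Gamma)\},
\]
and $|J(\la)|\le CR^2e^{-\kappa R}/|\la|$ for $|\la|\ge2R$. As $|\Phi|\le2$, we obtain
\[
\sup_{x>0}\int_{\mathbb R}|f(x+iy)|\,dy\le CR^2e^{-\kappa R}\longrightarrow0.
\]
By the Paley--Wiener theorem for $H^1$, $f$ is the Laplace transform of a real function on $[0,\infty)$ that is bounded by the left-hand side. Since $\nu$ is a positive multiple of Lebesgue measure, $\wt m=m+f$ is completely monotone for small $\eta$. On $(0,\ell]$, (\ref{Phi}) gives $|\wt m-m_\eta|\le|\Phi J|\le e^{-\mu\pi/2}$. Integration proves (a).

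\medskip
\noindent{\bf Proof of (b).} Multiplying $V$ by a constant, we may assume that $\nu\{kc\}\ge1$ for $k\ge1$. Fix an integer $K\ge\pi/(2\psi_0)$. Define $\mu$ and $t$ by
\[
|\eta|=e^{-\mu(2\psi_0+5\kappa)},\qquad t=e^{-\mu(\psi_0+2\kappa)}.
\]
We have to reach the accuracy $Ce^{-\mu\pi}$. In Steps 1--3 we show that, for every $\sigma\in[-K,e^{\kappa\mu}]$ and $\iota=\pm1$, there is a completely monotone $\wt m$ with
\begin{equation}\label{atom}
\sup_{0<\la\le2\ell}\Big|\int_0^\la\{\wt m(x)-m(x)-\iota t^2e^{-\sigma x}\}\,dx\Big|\le Ce^{-\mu\pi},
\end{equation}
where $C$ does not depend on $\sigma$.

\smallskip
{\it Step 1: approximation of one exponential.} Let $\Omega=\{\varrho<|z|<1,\ |\arg z|<\pi-\varrho\}$, and let $\Gamma$ be the part of its positively oriented boundary that lies in the open disc. We fix $\varrho<e^{-2c\ell}/4$ so small that $\Re\psi\le\psi_0+\kappa<\pi/2$ on $\Gamma$ and that, in the variable $\la$ and with $y_0=(\pi-2\varrho)/c$,
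\begin{equation}\label{top}
\Re\psi(x+iy_0)\le\Re\psi(x'+iy_0)+\kappa,\qquad0\le x\le x'\le2\ell.
\end{equation}
Both are possible by continuity, because $\psi$ is increasing on $-1\le z\le0$. Put
\[
J(z)=\frac{tz}{2\pi i}\int_\Gamma\frac{\zeta^{\sigma/c-1}}{\Phi(\zeta)}\,\frac{d\zeta}{\zeta-z},\qquad B(z)=tz^{\sigma/c}\ind_\Omega(z)-\Phi(z)J(z).
\]
The function $B$ extends analytically to the disc, is real on the real axis and vanishes at $0$. Write $B(z)=\sum_{k\ge1}b_kz^k$. Uniformly in $\sigma\ge-K$,
\[
|J(z)|\le Ce^{-\kappa\mu}\log\{4/\mathrm{dist}(z,\Gamma)\}.
\]
The logarithm has bounded mean square on the circles of radius between $1/2$ and $1$. By Parseval's identity, $\sum b_k^2\le Ce^{-2\kappa\mu}$. For $e^{-c\la}\in\Omega$ we have
\[
\beta(\la):=te^{-\sigma\la}-\sum_{k\ge1}b_ke^{-kc\la}=\Phi J.
\]

{\it Step 2: self-convolution doubles both the precision and the range.} The function $\beta$ is $O(e^{-\mu\pi/2})$ on $(0,\ell]$. We claim that
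\begin{equation}\label{conv}
|(\beta*\beta)(\la)|\le Ce^{-\mu\pi-\kappa\mu},\qquad0<\la\le2\ell.
\end{equation}
Regard $\Phi$ and $J$ as functions of $\la$. By symmetry and (\ref{Phi}),
\[
(\beta*\beta)(\la)=2e^{-\mu\pi}\sum_\pm\int_0^{\la/2}E_\pm(x)\Phi(\la-x)J(x)J(\la-x)\,dx.
\]
Move the integral with the upper boundary value to the polygonal path $0\to iy_0\to\la/2+iy_0\to\la/2$, and the other one to the conjugate path. The images of $x$ and $\la-x$ stay at a fixed distance from $\Gamma$, so $|J(x)J(\la-x)|\le Ce^{-2\kappa\mu}$. Also
\[
|E(x)\Phi(\la-x)|\le2\exp[\mu\{\Re\psi(x)-\Re\psi(\la-x)\}]\le2e^{\kappa\mu}.
\]
On the first side this holds because $\Re\psi(x)=0$, on the second by (\ref{top}), and on the third because $\la-x=\bar x$. This proves (\ref{conv}).

Let $\beta_L$ be $\beta$ with the sum restricted to $k\le L$. By the Cauchy--Schwarz inequality, $|\beta(\la)-\beta_L(\la)|^2\le(2c\la)^{-1}\sum_{k>L}b_k^2$. As $\la^{-1/2}*\la^{-1/2}=\pi$, it follows that $\beta_L*\beta_L\to\beta*\beta$ uniformly on $(0,2\ell]$. Choose $L$ such that (\ref{conv}) holds for $\beta_L$, with twice the constant.

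\smallskip
{\it Step 3: restoring positivity.} We use a Galerkin compression, whose error is quadratic in the residual, as in Gaussian quadrature. Let $b=(b_1,\ldots,b_L)^\top$ and
\[
G=I+\iota bb^\top,\qquad H=\mathrm{diag}(c,2c,\ldots,Lc)+\iota\sigma bb^\top,\qquad v=(1,\ldots,1)^\top+\iota tb.
\]
For large $\mu$ we have $\|b\|^2(2+|\sigma|/c)\le1/2$, so $G$ and $H$ are positive definite. By simultaneous diagonalization, $v^\top(H+\omega G)^{-1}v$ is the Laplace transform, in the variable $\omega$, of a non-negative combination $m_1$ of decaying exponentials. Hence
\[
\wt m=m-\sum_{k=1}^Le^{-kc\,\cdot}+m_1
\]
is completely monotone. Put $y=\iota(\sigma+\omega)$, and let $S$, $X$ and $W$ be the sums over $1\le k\le L$ of $1/(kc+\omega)$, $b_k/(kc+\omega)$ and $b_k^2/(kc+\omega)$. The Sherman--Morrison formula gives
\begin{align*}
v^\top(H+\omega G)^{-1}v-S&=\frac{t^2W+2\iota tX-yX^2}{1+yW}\\
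&=\frac{\iota t^2}{\sigma+\omega}-\frac y{1+yW}\Big(\frac t{\sigma+\omega}-X\Big)^2.
\end{align*}
The last bracket is the transform of $\beta_L$. The function $yW=\iota\sum b_k^2\{1+(\sigma-kc)/(kc+\omega)\}$ is the transform of a measure on $[0,\infty)$ with total variation at most $1/2$. So $1/(1+yW)$ is the transform of such a measure $\chi$ with total variation at most $2$. Consequently
\[
\wt m-m-\iota t^2e^{-\sigma\,\cdot}=-\iota\,\chi*\{\sigma\,\beta_L*\beta_L+(\beta_L*\beta_L)'\}.
\]
The left-hand side of (\ref{atom}) is thus at most $2(1+2\ell|\sigma|)\sup_{(0,2\ell]}|\beta_L*\beta_L|\le Ce^{-\mu\pi}$.

\smallskip
{\it Step 4: the full perturbation.} By convexity, (\ref{atom}) remains true when $\iota t^2e^{-\sigma x}$ is replaced by any finite sum
\begin{equation}\label{sum}
\sum_ia_ie^{-\sigma_ix},\qquad\sum_i|a_i|\le t^2,\qquad-K\le\sigma_i\le e^{\kappa\mu}.
\end{equation}
It remains to approximate $m_\eta-m$ on $(0,2\ell]$ by such a sum, within $Ce^{-\mu\pi}$. By (\ref{joint}) and the choice of $K$,
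\[
m_\eta-m=\sum_{j=1}^K\eta^jh_j+O(e^{-\mu\pi}),
\]
where the $h_j$ do not depend on $\eta$ and are smooth on $[0,2\ell+1]$. By (\ref{meta}) and (\ref{reg}), for $\la>0$ each $h_j(\la)$ is a series in the exponentials $e^{-(kc-i)\la}$, with $k\ge0$ and $0\le i\le j$, whose coefficients are $O((1+k)^K)$.

Define $N$ by $N^{K+1}=e^{\kappa\mu/2}$, and fix an integer $M$ with $N^{-M}\le e^{-\mu\pi}$. Let $\Delta h(\la)=h(\la)-h(\la+1/N)$. By smoothness, replacing $h_j$ by $h_j-\Delta^Mh_j$ costs $O(N^{-M})$ on $[0,2\ell]$. It multiplies the coefficient of $e^{-\sigma\la}$ by $1-(1-e^{-\sigma/N})^M=O(e^{-\sigma/N})$. The absolute coefficients of the resulting approximation of $m_\eta-m$ therefore sum to at most
\[
C|\eta|N^{K+1}=Ct^2e^{-\kappa\mu/2}\le t^2.
\]
Those with $\sigma>e^{\kappa\mu}\ge N^2$ sum to $O(e^{-N/2})$ and can be dropped. What remains has the form (\ref{sum}). Taking for $\wt V$ a suitable primitive of the corresponding $\wt m$ proves (b). \hfill$\Box$

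\subsection{Proof of Theorems \ref{t2} and \ref{t3}}

{\it Attained rates.} Let $\alpha$ be fixed or equal to $1/\log n$, and let
\[
\Delta_n=\sup\{|q-p|:q\in\mathcal C_n,\ q\ge2p/3\}.
\]
We have $|\widehat p_*-p|\le\Delta_n$ whenever $p\in\mathcal C_n$, and this has probability tending to one when $\alpha=1/\log n$. If $F_0(\tau_c)>1/2$, then by Theorem \ref{t1}(ii) the set $\mathcal C_n$ has no point below $2p/3$, with probability tending to one. So it suffices to bound $\Delta_n$. By Lemmas \ref{band} and \ref{limit}, $\Delta_n\to0$ in probability.

Fix a compact interval $I\subset(0,\Lambda)$ and a slightly larger one $I'\subset(0,\Lambda)$. There is $\tau<\tau_c$ such that, for $q$ near $p$ and $\la\in I'$, the point $u=q(1-e^{-\la})$ stays in a compact subset of $(0,F(\tau))$. If $|q\wt F_0-F|\le\varepsilon$ on $[0,\tau]$ with $\varepsilon$ small, then $Q(u-\varepsilon)\le\wt Q(u)\le Q(u+\varepsilon)$, and so $|\wt V-V_\eta|\le C\varepsilon$ on $I'$. Lemmas \ref{band} and \ref{interp}(a) now show the following. With probability tending to one, for every $q$ in the definition of $\Delta_n$ there is a completely monotone $\wt m$ with
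\[
\sup_I|\wt m-m_\eta|\le n^{-1/2+\kappa}.
\]
Note that $|q-p|\le|\eta|$, and that there is nothing to prove if $\eta=0$. Lemma \ref{sep}(a), with $I=[a,a+\ell]$, gives
\[
\log^2|\eta|\ge\frac{(1-2\kappa)\,\ell\,(2\xi-\kappa)^2}{\pi\xi}\log n.
\]
The factor of $\log n$ tends to $4\xi\Lambda/\pi$ as $a,\kappa\downarrow0$ and $\ell\uparrow\Lambda$. Lemma \ref{sep}(b), with $I=[a,2a+2\ell]$, gives
\[
|\eta|\le Cn^{-(1-2\kappa)\psi_0/\{(1+\kappa)\pi\}},
\]
and $\psi_0/\pi\to\theta$ as $\ell\uparrow\Lambda/2$. This proves the first assertion of both theorems.

\medskip
{\it Unattainable rates.} Let $d_n$ be the rate in question and let $q=p-d_n$, so that $|\eta|\sim d_n/p$. Apply Lemma \ref{approx} on $(0,b]$, where $b=\ell$ in case (a) and $b=2\ell$ in case (b). Take $b>\Lambda$ close to $\Lambda$, and $\kappa$ small. Since $x>2$, respectively $x>\theta$, the error is at most $n^{-x'}$ for some $x'>1/2$ and all large $n$. In both cases $\la m(\la)$ is analytic and positive at $0$, so $\la m_\eta(\la)$ is bounded away from zero on $(0,b]$. By Lemma \ref{interp}(b), applied with a smaller $\kappa$ if necessary, there is $\varepsilon_n=o(n^{-1/2})$ such that
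\[
|\wt Q-Q|\le\varepsilon_n\quad\text{and}\quad|\wt Q'/Q'-1|\le\varepsilon_n\qquad\text{on }(0,q(1-e^{-b})].
\]
Let $\wt F_0\in\mathcal M$ be the law defined by $\wt V$, and let $g$ and $\wt g$ be the derivatives of $F(e^y)$ and $q\wt F_0(e^y)$ in $y$. We have $g(V(\la))=pe^{-\la}/m(\la)$. So at $y=V(\la)$ the derivative of $\log g$ is $-1/m-m'/m^2$, which is bounded for $\la$ in bounded subsets of $(0,\infty)$.

Take $y\le\log\tau_c=V(\Lambda)$ and $u=q\wt F_0(e^y)$. Since $b>\Lambda$ and $\wt V(0+)=-\infty$, the point $u$ lies in $(0,q(1-e^{-b})]$ for large $n$. Hence $|Q(u)-y|\le\varepsilon_n$ and
\[
\wt g(y)=1/\wt Q'(u)=\{1+O(\varepsilon_n)\}\,g(Q(u))=\{1+O(\varepsilon_n)\}\,g(y),
\]
uniformly in $y$. As $F(\tau_c)<1$, also $(1-q\wt F_0)/(1-F)=1+O(\varepsilon_n)$ on $[0,\tau_c]$. The likelihood ratio of one observation is therefore $1+O(\varepsilon_n)$, whether it is censored or not. The chi-square divergence between the two laws of the sample is at most $(1+C\varepsilon_n^2)^n-1$, which tends to zero. So does their total variation distance. \hfill$\Box$

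\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.
\item Boag, J. W. (1949). Maximum likelihood estimates of the proportion of patients cured by cancer therapy. {\it J. R. Statist. Soc. B} {\bf 11}, 15--53.
\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} {\bf 16}, 1390--1420.
\item Escobar-Bach, M., Maller, R., Van Keilegom, I. and Zhao, M. (2022). Estimation of the cure rate for distributions in the Gumbel maximum domain of attraction under insufficient follow-up. {\it Biometrika} {\bf 109}, 243--256.
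\item Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. {\it J. R. Statist. Soc. B} {\bf 81}, 861--880. arXiv:1804.01528.
\item Escobar-Bach, M. and Van Keilegom, I. (2023). Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. {\it Comput. Statist. Data Anal.} {\bf 183}. arXiv:1909.08436.
\item Farewell, V. T. (1986). Mixture models in survival analysis: are they worth the risk? {\it Canad. J. Statist.} {\bf 14}, 257--262.
\item Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\it Ann. Statist.} {\bf 23}, 525--550.
\item Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. {\it Biometrika} {\bf 79}, 731--739.
\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. {\it Ann. Statist.} {\bf 35}, 917--930.
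\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Yuen, T. P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.
\end{list}

\end{document}
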